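# How Much Data Can Be Edited without Model Collapse?

Claude

*Autonomous unpublished manuscript*

## Abstract

Data editing overwrites part of a training set with samples from the current model and then refits. For linear regression, Zhu et al. (2025) state that this at most doubles the test error, with a proof that assumes no label is edited twice. We show that the factor 2 fails even under that assumption, and that the optimal constant is $2e-1$. We then remove the assumption. For every design and every schedule chosen without looking at the labels, editing costs at most four times as much as multiplying the noise variance of each label by one plus its number of edits. The constant 4 is optimal, and a lower bound with constant 1 holds for a natural class of schedules. Finally, we analyze the rule that motivates editing, which resamples the labels on which the model is most confident. For a fixed narrow confidence window and a design with small leverage, there is a high-probability event on which editing stops by itself and the mean error of every generation is at most $1.6$ times the real-data error.

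## 1 Introduction

A model that is repeatedly refitted to its own outputs can lose accuracy in every generation. This is known as model collapse (Shumailov et al., 2024). Token-level editing, or ToEdit (Zhu et al., 2025), aims to avoid it by keeping a single corpus and resampling only the tokens that the model finds easy.

Theoretical work on avoiding collapse follows two main lines. The first protects the real data, either by accumulating all generations (Gerstgrasser et al., 2024; Dey & Donoho, 2024) or by supplying fresh real labels (He et al., 2025; Garg et al., 2025). The second uses an external verifier (Feng et al., 2024; Sheen & Zhou, 2026). Editing belongs to neither line, since it destroys real labels and receives no outside information. The only guarantee for it that we know is Theorem 2 of Zhu et al., whose proof treats the edited sets as disjoint and independent of the labels. Two questions remain. **(Q1)** What is the error when labels may be edited any number of times, in any order? **(Q2)** Does the error stay bounded when the model's own confidence selects the edits?

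We answer the first question with sharp constants. We answer the second for narrow confidence windows and large samples.

**Contributions.**

- We show that the published factor 2 is incorrect (§3), and we determine the optimal bound for disjoint edits (Theorem 4).
- We prove a covariance bound for all designs and all label-blind schedules, together with a lower bound that matches it within a factor of 4 (Theorem 2 and Corollary 3).
- We prove a bound for confidence-based editing that is uniform over generations and assumes neither disjointness nor decay of the edits (Theorem 5).

## 2 Background

Consider least squares with $T\ge d+2$ Gaussian samples in dimension $d$ and noise variance $\sigma^2$. The model $\hat w_1$ fitted to real data has test error
$$E_{real}=\frac{\sigma^2d}{T-d-1}.$$
Regenerating all labels $n$ times raises this to $(n+1)E_{real}$ (Dohmatob et al., 2024). Accumulating all generations keeps it below $\frac{\pi^2}{6}E_{real}$, but the dataset grows without limit (Gerstgrasser et al., 2024).

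In round $t$ of data editing, a diagonal $0/1$ mask $M_t$ selects $m_t=\operatorname{tr}M_t$ labels to regenerate. Theorem 2 of Zhu et al. asserts
$$E_{test}(\hat w_{n+1})\le 2E_{real}.\tag{1}$$
For masks that shrink geometrically at rate $\eta$, it also asserts
$$E_{test}(\hat w_{n+1})\le E_{real}+\sigma^2\sqrt{\mathbb E\operatorname{tr}(X^\top X)^{-2}}\;\frac{\sqrt{m_1}}{1-\eta}.\tag{2}$$
The proof uses $M_sM_t=0$ for $s\ne t$. Full notation is given in §4.2.

## 3 Error Accumulation under Editing

### 3.1 Three Simple Schedules

*Setup.* We use isotropic Gaussian features and keep $d$ fixed.

**Finding I: Disjoint edits can more than double the error.** Edit half of the labels, refit, and then edit the other half. By Eq. (11) in the appendix, $E_{test}(\hat w_3)/E_{real}\to43/16$ as $T\to\infty$. Hence (1) is false for all large $T$. Shrinking masks do not repair it, since the fractions $2/3$ and $1/3$ give the limit $206/81>2$.

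**Finding II: Any constant edit rate can cause collapse.** Edit each label independently with probability $c>0$ in each round. Corollary 3 gives $E_{test}(\hat w_{n+1})\ge(1+cn)E_{real}$.

**Finding III: Label-dependent masks can destroy consistency in one round.** Let $d=1$ and $w^*=0$, and edit the labels with $x_iy_i>0$. By the law of large numbers, $\hat w_2\to\mathbb E\min(xy,0)=-\sigma/\pi$. The error stays bounded away from zero while $E_{real}\to0$.

### 3.2 Why Does the Factor Two Fail?

Let $Q$ be the projection onto the residual space, and let $E_1,E_2$ be the real and synthetic noise. One round of editing gives
$$\hat w_2-w^*=X^\dagger(E_1-M_1QE_1+M_1E_2).$$
Theorem 1 of Zhu et al. omits the middle term, which records that the old labels have been erased. It also omits the way later edits copy the errors of earlier ones.

### 3.3 Proposed Strategy

For masks that ignore the labels, we trace the final estimator backward through the rounds and use an exact energy identity. Finding III shows that no argument based only on edit counts can cover label-dependent masks. For the confidence rule we use an additional mechanism: labels that cross the edge of the confidence window tend to push the fit back.

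## 4 Editing with Repeated and Adaptive Masks

### 4.1 Method

We consider two ways to choose the masks.

A schedule is **label-blind** if the design and the masks are jointly independent of the noise. The masks may overlap, be random, and depend on the design. A label-blind schedule is **steady** if, given $X$, the masks are independent across rounds and $\mathbb E[M_t\mid X]=c_t\Lambda$, for scalars $c_t\ge0$ and one diagonal matrix $\Lambda\succeq0$.

The **confidence rule** with window $\tau$ is
$$(M_t)_{ii}=\mathbf 1\{|\tilde Y_{t,i}-x_i^\top\hat w_t|\le\tau\sigma\}.\tag{3}$$
It resamples a label when its Gaussian likelihood under the current model is above a threshold. This is the regression form of the ToEdit rule.

### 4.2 Theoretical Analysis

**Notation and Preliminaries.** The design $X\in\mathbb R^{T\times d}$ has rows $x_i^\top$ and full column rank. We write $X^\dagger=(X^\top X)^{-1}X^\top$, $P=XX^\dagger$ and $Q=I-P$. The leverages are $h_i=P_{ii}$, and $h=\max_ih_i$. A *Gaussian design* has $T\ge d+2$ independent $\mathcal N(0,\Sigma)$ rows, with $\Sigma\succ0$. The noise vectors $E_t\sim\mathcal N(0,\sigma^2I_T)$ are independent of one another and of $X$.

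**Iterative Data Editing Process.** As in Zhu et al.,
$$\tilde Y_1=Xw^*+E_1,\qquad \hat w_t=X^\dagger\tilde Y_t,\qquad \tilde Y_{t+1}=M_t(X\hat w_t+E_{t+1})+(I-M_t)\tilde Y_t.$$
We summarize $n$ rounds by the expected edit counts, their average, and an effective sample size:
$$K=\sum_{t=1}^n\mathbb E[M_t\mid X]=\operatorname{diag}(k_i),\qquad \beta=\frac1T\sum_ik_i,\qquad T_{\rm eff}=\sum_i\frac1{1+k_i}.$$

**Test Error.** For a Gaussian design, $E_{test}(\hat w)=\mathbb E\|\hat w-w^*\|_\Sigma^2$.

### 4.3 Test Error under Label-Blind Editing

We first express the fitted parameters in terms of the noise and then bound their covariance. All proofs are in Appendix A.

**Theorem 1.** *Let $B_{n+1}=(X^\dagger)^\top$ and $B_t=(I-QM_t)B_{t+1}$. For any masks,*
$$\hat w_{n+1}=w^*+B_1^\top E_1+\sum_{t=1}^nB_{t+1}^\top M_tE_{t+1}.$$

Suppose that label $i$ were real but had noise variance $(1+k_i)\sigma^2$. The covariance of optimally weighted least squares would then exceed that of $\hat w_1$ by $\sigma^2\Gamma$, where
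$$\Gamma=\big(X^\top(I+K)^{-1}X\big)^{-1}-(X^\top X)^{-1}.$$
The editing process uses no weights, yet the same matrix governs it.

**Theorem 2.** *For every design, every label-blind schedule and every $n$, the estimator $\hat w_{n+1}$ is unbiased and*
$$0\preceq\operatorname{Cov}(\hat w_{n+1}\mid X)-\operatorname{Cov}(\hat w_1\mid X)\preceq4\sigma^2\Gamma.$$
*For steady schedules, the difference is also at least $\sigma^2\Gamma$. Neither of the constants $4$ and $1$ can be improved.*

The proof uses only the means and covariances of the noise. Every $K$ arises from some steady schedule, by editing label $i$ with probability $k_i/n$ in each round. Thus, on every design, no bound in terms of $K$ can improve on ours by more than a factor of 4.

**Corollary 3.** *Consider a Gaussian design and a label-blind schedule independent of $X$.*

*(a) For every $n$,*
$$E_{test}(\hat w_{n+1})\le(1+4\beta)E_{real}.$$
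*No bound $(C+c\beta)E_{real}$ with constants $C$ and $c<4$ holds in general.*

*(b) If $T_{\rm eff}>d+1$, then*
$$E_{test}(\hat w_{n+1})\le\frac{4\sigma^2d}{T_{\rm eff}-d-1}-3E_{real}.$$

*(c) For steady schedules, $E_{test}(\hat w_{n+1})\ge\sigma^2d/T_{\rm eff}$. If moreover all $k_i$ are equal, then $E_{test}(\hat w_{n+1})\ge(1+\beta)E_{real}$.*

If $m_t\le m_1\eta^{t-1}$, part (a) bounds the excess error by $\frac{4m_1}{T(1-\eta)}E_{real}$, with overlaps allowed. Since $\mathbb E\operatorname{tr}(X^\top X)^{-2}\ge d/(T-d-1)^2$ for isotropic features, this is at most $4\sqrt{d/T}$ times the excess in (2).

Part (b) needs no decay. If $d+2$ labels are never edited, the error is bounded however often the others are rewritten. Parts (a) and (c) also show that independent uniform editing at rates $c_t$ has bounded error exactly when $\sum_tc_t<\infty$.

For disjoint masks we obtain the exact worst case.

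**Theorem 4.** *For a Gaussian design and fixed pairwise disjoint masks,*
$$\frac{E_{test}(\hat w_{n+1})}{E_{real}}\le2\prod_{t=1}^n\Big(1+\frac{m_t}T\Big)-1\le2e^\beta-1\le2e-1.$$
*For every $d$ and every $\beta\in(0,1]$, $n$ disjoint masks of size $\lfloor\beta T/n\rfloor$ give a ratio that tends to $2e^\beta-1$ as $T\to\infty$ and then $n\to\infty$.*

In particular, the largest edited fraction that guarantees (1) for all disjoint schedules is $\ln(3/2)\approx40.5\%$.

### 4.4 Test Error under Confidence-Based Editing

Under rule (3), each mask depends on all earlier noise, and a label can be selected repeatedly. The first round alone edits each label with probability at least $\Pr(|\mathcal N(0,1)|\le\tau)$, which is about $8\%$ for $\tau=1/10$.

**Theorem 5.** *For each $0<\tau\le1/10$ there is a constant $C_\tau$ with the following property. For every design, under rule (3), there is an event $\mathcal A$ with $\Pr(\mathcal A^c\mid X)\le C_\tau dh$ such that:*

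*(a) For all $i$ and $k$,*
$$\Pr(\mathcal A\text{ holds and label }i\text{ is edited at least }k\text{ times}\mid X)\le(0.8\tau)^k.$$
*In particular, editing almost surely stops on $\mathcal A$.*

*(b) For all $n$, $\ \mathbb E\big[\|X(\hat w_n-w^*)\|^2\mathbf 1_{\mathcal A}\mid X\big]\le(1+6\tau)\sigma^2d$.*

*For a Gaussian design, $\Pr(\mathcal A^c)\le eC_\tau d(d+2\ln T)/T$ and*
$$\sup_n\mathbb E\big[\|\hat w_n-w^*\|_\Sigma^2\mathbf 1_{\mathcal A}\big]\le(1+6\tau)E_{real}\le1.6\,E_{real}.$$

The same event serves all generations. Zhu et al. assume that editing decays and support this empirically. Here geometric tails for the edit counts follow from the rule itself, and the constant is below the one in (1).

## 5 Conclusion

For label-blind editing, a label edited $k$ times costs at most four times as much as a real label with $1+k$ times the noise variance. For disjoint edits, the optimal inflation factor is $2e-1$. Confidence-based editing with a narrow window limits itself with high probability.

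Theorem 5 has limits that the other results do not. Its constants are not optimized, it does not control the error outside $\mathcal A$, and for Gaussian designs it is informative only when $T$ is large compared with $d(d+\ln T)$. Wider windows and the regime $T\asymp d$ remain open. All results concern the linear model, and we report no language-model experiments.

## A Proof

By scaling, take $\sigma=1$. The label errors $u_t=\tilde Y_t-Xw^*$ satisfy
$$u_1=E_1,\qquad u_{t+1}=(I-M_tQ)u_t+M_tE_{t+1},\qquad \hat w_t-w^*=X^\dagger u_t.\tag{4}$$

For a Gaussian design, whitening changes neither $P$ nor the test error, so we take $\Sigma=I$. We use two standard facts (Muirhead, 1982). First, $\mathbb E(X^\top X)^{-1}=I/(T-d-1)$. Second, $U=X(X^\top X)^{-1/2}$ is uniformly distributed on the matrices with orthonormal columns and is independent of $X^\top X$. Consequently, if $u_t$ and an event $\mathcal A$ are determined by $U$ and the noise, then
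$$\mathbb E\big[\|\hat w_t-w^*\|^2\mathbf 1_{\mathcal A}\big]=\frac{\mathbb E[\|Pu_t\|^2\mathbf 1_{\mathcal A}]}{T-d-1}.\tag{5}$$

### A.1 Proof of Theorem 1

By (4), $B_{t+1}^\top u_{t+1}=B_t^\top u_t+B_{t+1}^\top M_tE_{t+1}$. Sum over $t=1,\dots,n$. ∎

### A.2 Proof of Theorem 2

Condition on $X$ and the masks. Theorem 1 gives unbiasedness. Fix $a\in\mathbb R^d$ and set
$$p=(X^\dagger)^\top a,\qquad b_t=B_ta,\qquad y_t=M_tb_{t+1},\qquad q_t=-Q\sum_{s=t}^ny_s.$$
Then $b_t=p+q_t$ with $p\perp q_t$. Theorem 1 gives
$$\operatorname{Var}(a^\top\hat w_{n+1})=\operatorname{Var}(p^\top u_{n+1})=\|p\|^2+V,\qquad V=\|q_1\|^2+\sum_t\|y_t\|^2.\tag{6}$$
Since $\|p\|^2=\operatorname{Var}(a^\top\hat w_1)$, the excess variance is $V\ge0$.

**Energy identity.** We have $\langle b_{t+1},y_t\rangle=\|y_t\|^2$, so $\langle q_{t+1},y_t\rangle=\|y_t\|^2-\langle p,y_t\rangle$. Expanding $q_t=q_{t+1}-Qy_t$ gives
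$$\|q_t\|^2-\|q_{t+1}\|^2=2\langle p,y_t\rangle-\|y_t\|^2-\|Py_t\|^2.$$
Summing, with $q_{n+1}=0$,
$$V=2\sum_t\langle p,y_t\rangle-\sum_t\|Py_t\|^2.\tag{7}$$

**Upper bound.** Let $b$ be any vector with $X^\top b=a$. Then $b=p+q$ with $q=Qq$. By (7) and Cauchy–Schwarz,
$$\frac V2\le\sum_t\langle b-q,y_t\rangle=\sum_t\langle M_tb,y_t\rangle+\langle q,q_1\rangle\le\Big(\sum_t\|M_tb\|^2+\|q\|^2\Big)^{1/2}V^{1/2}.$$
Hence $V\le4\big(b^\top(I+\sum_tM_t)b-\|p\|^2\big)$. For $b$ depending only on $X$, averaging over the masks replaces $\sum_tM_t$ by $K$. Now choose $b$ to attain the generalized least squares minimum (Aitken, 1935),
$$\min_{X^\top b=a}b^\top(I+K)b=a^\top\big(X^\top(I+K)^{-1}X\big)^{-1}a.\tag{8}$$
This gives $\mathbb E[V\mid X]\le4a^\top\Gamma a$.

**Lower bound.** Let the schedule be steady, take expectations given $X$, and put $\bar b_t=\mathbb Eb_t$. The vector $b_{t+1}$ depends only on later masks, so it is independent of $M_t$. Therefore
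$$\mathbb E\|y_t\|^2\ge c_t\|\Lambda^{1/2}\bar b_{t+1}\|^2,\qquad \Lambda^{1/2}\bar b_t=(I-c_t\Lambda^{1/2}Q\Lambda^{1/2})\Lambda^{1/2}\bar b_{t+1}.$$
The matrix in parentheses is a contraction because $0\preceq c_t\Lambda\preceq I$. Thus $\|\Lambda^{1/2}\bar b_{t+1}\|\ge\|\Lambda^{1/2}\bar b_1\|$, and
$$\|p\|^2+\mathbb EV=\mathbb E\|b_1\|^2+\sum_t\mathbb E\|y_t\|^2\ge\bar b_1^\top(I+K)\bar b_1.$$
Since $X^\top\bar b_1=a$, Eq. (8) gives $\mathbb EV\ge a^\top\Gamma a$.

**Optimality.** Let $X$ be a column of ones, and edit a fixed fraction $\theta$ of the labels in a single round. This schedule is steady. With $a=1$, Eq. (7) gives $V=\theta(2-\theta)/T$, while $\Gamma=\theta/((2-\theta)T)$. The ratio $(2-\theta)^2$ equals 1 at $\theta=1$ and tends to 4 as $\theta\to0$. ∎

### A.3 Proof of Corollary 3

**Part (a).** Taking $b=p$ in (8) shows that $\Gamma\preceq X^\dagger K(X^\dagger)^\top$. By exchangeability of the rows, each column of $X^\dagger$ has expected squared norm $E_{real}/T$. Hence $\mathbb E\operatorname{tr}\Gamma\le\beta E_{real}$, and Theorem 2 gives the bound.

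For optimality, split the labels into $L$ equal blocks with masks $\Pi_1,\dots,\Pi_L$. Edit them cyclically for $n\ge L$ rounds, so that $\beta=n/L$. Start the backward recursion at $p=Uz$, where $\|z\|=1$. By induction, $b_t=\sum_j\Pi_jUC_{t,j}z$, where each $C_{t,j}$ is a fixed polynomial in the matrices $U^\top\Pi_lU$. These matrices have norm at most 1 and tend to $I/L$ in probability as $T\to\infty$.

In the limit, the $C_{t,j}$ are nonnegative scalars that start at 1. Backward step $k$ removes the value $\gamma_k$ held by the edited block and then adds $\gamma_k/L$ to every block. The total stays equal to $L$, and the step contributes $\gamma_k^2/L$ to $\sum_t\|y_t\|^2$.

After $k\ge L$ steps, the block emptied at step $k-j$ holds $(\gamma_{k-j}+\dots+\gamma_k)/L$, for $0\le j<L$. Hence $\sum_{j=0}^{L-1}(L-j)\gamma_{k-j}=L^2$. Summing over $k=L,\dots,n$ gives $\sum_k\gamma_k\ge\frac{2L}{L+1}(n-L+1)$. By (5), (6), bounded convergence and Cauchy–Schwarz,
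$$\liminf_{T\to\infty}\frac{E_{test}(\hat w_{n+1})}{E_{real}}\ge4\beta\Big(\frac L{L+1}\Big)^2\Big(\frac{n-L+1}n\Big)^2.$$
Choose $L$ large and let $n\to\infty$.

**Part (b).** Put $\omega_i=1/(1+k_i)$ and $G=\lambda I+\sum_i\omega_ix_ix_i^\top$, with $\lambda>0$. Gaussian integration by parts in $x_i$ (Stein's identity) gives
$$\mathbb E\,x_i^\top G^{-1}x_i=\mathbb E\big[\operatorname{tr}G^{-1}-\omega_i(\operatorname{tr}G^{-1})\,x_i^\top G^{-1}x_i-\omega_i\,x_i^\top G^{-2}x_i\big].$$
Multiply by $\omega_i$ and sum over $i$. Since $\sum_i\omega_i^2x_ix_i^\top\preceq\sum_i\omega_ix_ix_i^\top\preceq G$, we obtain
$$d\ge(T_{\rm eff}-d-1)\,\mathbb E\operatorname{tr}G^{-1}.$$
Let $\lambda\downarrow0$, use monotone convergence, and apply Theorem 2.

**Part (c).** By Theorem 2, the error is at least $\mathbb E\operatorname{tr}(X^\top(I+K)^{-1}X)^{-1}$. This is at least $d/T_{\rm eff}$ by Jensen's inequality, and it equals $(1+\beta)E_{real}$ when $K=\beta I$. ∎

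### A.4 Proof of Theorem 4

**Reduction to a matrix product.** Put $A_t=U^\top M_tU$ and $\Phi_t=(I+A_1)\cdots(I+A_t)$, with $\Phi_0=I$. Run the recursion of §A.2 from $p=Uz$, and set $a_t=z+U^\top\sum_{s\ge t}y_s$. Then $b_t=Ua_t-\sum_{s\ge t}y_s$.

Disjointness gives $y_t=M_tUa_{t+1}$. Hence $a_t=(I+A_t)a_{t+1}$ and $U^\top\sum_ty_t=(\Phi_n-I)z$. Equations (6) and (7) become
$$\operatorname{Var}(z^\top U^\top u_{n+1}\mid X)=z^\top(2\Phi_n-I)z-\sum_t\|A_ta_{t+1}\|^2.\tag{9}$$
Sum over an orthonormal basis of vectors $z$ and use (5). The upper bound then reduces to
$$\mathbb E\operatorname{tr}\Phi_n\le d\prod_t(1+m_t/T).$$

**A two-vector inequality.** The $y_t$ have disjoint supports, so by (6) and (7),
$$\|(\Phi_n-I)z\|^2\le\sum_t\|y_t\|^2\le V\le2z^\top(\Phi_n-I)z.$$
Equivalently, $\|\Phi_n-2I\|_{\rm op}\le1$. The same argument applies to any product $\Psi$ of consecutive factors, including the empty product.

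For complex $\zeta$, it follows that $\operatorname{Re}\zeta^*\Psi\zeta\ge\|\zeta\|^2\ge\operatorname{Im}\zeta^*\Psi\zeta$. So the Hermitian matrix $\frac{1+\mathrm i}2\Psi+\frac{1-\mathrm i}2\Psi^\top$ is positive semidefinite. Its Cauchy–Schwarz inequality for real vectors $v,w$ reads
$$(v^\top\Psi w)^2+(w^\top\Psi v)^2\le2(v^\top\Psi v)(w^\top\Psi w).\tag{10}$$

**Exchanging two rows.** Let $z_j^\top$ be the rows of $U$. They are exchangeable, and $\sum_jz_jz_j^\top=I$. Fix a label $l$ edited in round $t$. We claim that for every $j$,
$$\mathbb E\,z_l^\top\Phi_{t-1}z_l\le\mathbb E\,z_j^\top\Phi_{t-1}z_j.$$
If $j$ is not edited before round $t$, exchanging rows $j$ and $l$ gives equality. If $j$ is edited in round $s<t$, write
$$\Phi_{t-1}=\Psi(I+A_s-z_jz_j^\top)\Psi'+\Psi z_jz_j^\top\Psi',$$
where $\Psi,\Psi'$ are the products before and after factor $s$. Neither $\Psi$, $\Psi'$ nor the first summand involves row $j$ or row $l$. The first summand therefore contributes equally to both sides of the claim.

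For the second summand, put $\psi_{jl}=z_j^\top\Psi z_l$, and define the other entries and $\psi'$ in the same way. The diagonal entries are nonnegative. By Cauchy–Schwarz, (10) and AM–GM,
$$\psi_{lj}\psi'_{jl}+\psi_{jl}\psi'_{lj}\le2\sqrt{\psi_{jj}\psi_{ll}\psi'_{jj}\psi'_{ll}}\le\psi_{jj}\psi'_{jj}+\psi_{ll}\psi'_{ll}.$$
Taking expectations and exchanging the two rows gives $\mathbb E\psi_{lj}\psi'_{jl}\le\mathbb E\psi_{jj}\psi'_{jj}$, which proves the claim.

Averaging over $j$ and summing over the $m_t$ choices of $l$ gives $\mathbb E\operatorname{tr}(\Phi_{t-1}A_t)\le\frac{m_t}T\mathbb E\operatorname{tr}\Phi_{t-1}$. Induction on $t$ completes the upper bound.

**Optimality.** Fix $d$ and $n$, and let $m_t/T\to\theta_t$. Then $A_t\to\theta_tI$ in probability. By (5), (9) and bounded convergence,
$$\frac{E_{test}(\hat w_{n+1})}{E_{real}}\longrightarrow2\prod_t(1+\theta_t)-1-\sum_t\theta_t^2\prod_{s>t}(1+\theta_s)^2.\tag{11}$$
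For $\theta_t=\beta/n$, the last sum is at most $\beta^2e^{2\beta}/n$. The right side therefore tends to $2e^\beta-1$. ∎

### A.5 Proof of Theorem 5

We need an offset Rademacher bound in the style of Liang et al. (2015).

**Lemma 6.** *Let $\zeta_1,\dots,\zeta_T$ be independent random functions on $\mathbb R$. Suppose that $\zeta_i(0)=0$, that $\zeta_i$ has a square-integrable Lipschitz constant $L_i$, and that $\mathbb E\zeta_i(y)\le ay^2$ for all $y$. Then for $\lambda>0$,*
$$\mathbb E\sup_{y=Py}\Big[\sum_i\zeta_i(y_i)-(a+\lambda)\|y\|^2\Big]\le\frac1\lambda\sum_ih_i\,\mathbb EL_i^2.$$

*Proof.* Center the $\zeta_i$ and symmetrize with independent signs $\varepsilon_i$. This bounds the left side by $2\mathbb E\sup_y[\sum_i\varepsilon_i\zeta_i(y_i)-\frac\lambda2\|y\|^2]$. For any function $F$,
$$\mathbb E_{\varepsilon_i}\sup_y[F(y)+\varepsilon_i\zeta_i(y_i)]\le\tfrac12\sup_{y,y'}\big[F(y)+F(y')+L_i|y_i-y_i'|\big]=\mathbb E_{\varepsilon_i}\sup_y[F(y)+\varepsilon_iL_iy_i].$$
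Make this replacement in each coordinate. The resulting supremum is $\|P(\varepsilon_iL_i)_i\|^2/(2\lambda)$, whose mean is $\sum_ih_i\mathbb EL_i^2/(2\lambda)$. ∎

Fix $X$ and put $\rho=0.8\tau\le0.08$. The density of a standard normal $\xi$ is at most $(2\pi)^{-1/2}<0.4$. Hence all sufficiently small $\delta\in(0,\tau/4]$ satisfy $\Pr(|\xi|\le\tau+2\delta)\le\rho$.

Below, $o(1)$ denotes a quantity that depends **only on $\tau$ and $\delta$** and tends to zero with $\delta$. The final choice of $\delta$ thus depends only on $\tau$.

**The stopped process.** Put $f_t=Pu_t$, $r_t=Qu_t$ and $\Delta_t=f_t-f_{t-1}$, with $u_0=0$ and $M_0=I$. Call a time $t\ge1$ *active* if $\|f_t\|^2\le\delta^2/h$. We use rule (3) at active times and set $M_t=0$ otherwise. The process is then frozen from its first inactive time on. At an active time,
$$\|f_t\|_\infty\le\delta,\qquad\|\Delta_t\|\le2\delta/\sqrt h.$$
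Let $\mathcal A$ be the event that all times are active. On $\mathcal A$, the stopped and original processes agree. We will prove that, for every $n\ge0$, the stopped process satisfies
$$\mathbb E\|f_{n+1}\|^2\le(1+6\tau)d.\tag{12}$$

We generate the noise from independent standard normal stacks $(\xi_{ij})_{j\ge0}$. Label $i$ starts with $\xi_{i0}$ and uses $\xi_{ij}$ at its $j$th edit. Which entries are read next depends only on entries already read, so the law of the process is unchanged. In particular, given $\mathcal F_{t-1}=\sigma(u_1,\dots,u_{t-1})$, the noises introduced at time $t$ are independent standard normals.

**Versions of a label.** A *version* born at time $t\in\{1,\dots,n\}$ is a pair $v=(t,i)$ with $(M_{t-1})_{ii}=1$. It has center $g=f_{t-1,i}$, noise $\xi=E_{t,i}$, sign $s=\operatorname{sign}\xi$ and margin $\mu=|\xi|-\tau$.

At times $t'\ge t$, up to and including the round in which it is edited, its displacement $D(t')=s(f_{t',i}-g)$ satisfies
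$$sf_{t',i}=sg+D(t'),\qquad sr_{t',i}=\tau+\mu-D(t').\tag{13}$$
At an active time, $|D(t')|\le2\delta$, so $sr_{t',i}\ge-\tau$. The version is therefore edited exactly when $D(t')\ge\mu$. If it is edited by time $n$, write $D_*$ for its displacement at that moment.

A version with $\mu>2\delta$ is never edited. Hence label $i$ is edited at most $J_i=\min\{j:|\xi_{ij}|>\tau+2\delta\}$ times, whatever the value of $n$. Since $\Pr(J_i\ge k)\le\rho^k$, part (a) follows.

Two kinds of version are *exceptional*:

- A version is *expelled* if $\mu\le0$ and it is born at an active time $t$ with $D(t)<\mu$. Put $c_v=D_*-\mu$ if it is edited by time $n$, and $c_v=0$ otherwise.
- A version is *captured* if $\mu>0$ and it is edited by time $n$. Put $c_v=D_*\ge\mu$.

Both kinds have $|\mu|\le2\delta$ and $c_v\ge0$.

Let $N_t$ be the mask of the versions born at time $t$ with $\mu\le0$. At active times,
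$$M_tr_t=N_tE_t-N_t\Delta_t+(M_t-N_t)r_t.\tag{14}$$
The last term has entries of three types: births of expelled versions, edits of expelled versions, and edits of captured versions. Each entry has absolute value at most $\tau+2\delta$.

Write $\sum'$ for a sum over active $t\le n$. Define the finite quantities
$$\mathsf S=\mathbb E\sum_{t=1}^{n+1}\|\Delta_t\|^2,\qquad \mathsf H=\mathbb E\sum_{t=0}^n\operatorname{tr}(PM_t),\qquad \mathsf R=\mathbb E{\sum}'\|PM_tr_t\|^2,\qquad \mathsf W=-\mathbb E{\sum}'\langle f_t,M_tr_t\rangle,$$
$$\mathsf G=\mathbb E\sum_vg^2,\qquad \mathsf A=\mathbb E\sum_{v\text{ expelled}}|\mu|,\qquad \mathsf C=\mathbb E\sum_{v\text{ exceptional}}c_v.$$
From $\Delta_{t+1}=PM_t(E_{t+1}-r_t)$ and $\mathbb E(1+J_i)\le1/(1-\rho)$, we get
$$\mathsf S=\mathsf H+\mathsf R,\qquad\mathbb E\|f_{n+1}\|^2=\mathsf S+2\mathsf W,\qquad1\le d\le\mathsf H\le\frac d{1-\rho}.\tag{15}$$
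We will show that $\mathsf C$ enters the bound on $\mathsf W$ with a negative sign, and that this outweighs its contribution to $\mathsf R$.

**Step 1: The first two terms of (14).** Let $\nu=\mathbb E[\xi^2\mathbf 1_{|\xi|\le\tau}]\le0.8\tau^3/3$, so that $\sqrt\nu\le0.164\tau$. Given $\mathcal F_{t-1}$, the entries of $N_tE_t$ on the support of $M_{t-1}$ are independent and centered, with variance $\nu$. Hence
$$\mathbb E{\sum}'\|PN_tE_t\|^2\le\nu\mathsf H\le\nu\mathsf S.\tag{16}$$

Write $N_t=\rho_0M_{t-1}+\tilde N_t$, where $\rho_0=\Pr(|\xi|\le\tau)\le\rho$. Conditional independence gives
$$\mathbb E\big[\|P\tilde N_tP\|_F^2\mid\mathcal F_{t-1}\big]\le\sum_i(M_{t-1})_{ii}h_i^2\le h\operatorname{tr}(PM_{t-1}).$$
At active times, $\|PN_t\Delta_t\|\le\rho\|\Delta_t\|+2\delta h^{-1/2}\|P\tilde N_tP\|_F$. Minkowski's inequality, followed by the identity $\|N_t\Delta_t\|^2=\langle\Delta_t,PN_t\Delta_t\rangle$, gives
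$$\mathbb E{\sum}'\|PN_t\Delta_t\|^2\le(\rho+2\delta)^2\mathsf S,\qquad\mathbb E{\sum}'\|N_t\Delta_t\|^2\le(\rho+2\delta)\mathsf S.\tag{17}$$

**Step 2: The bound on $\mathsf A$.** For a version $(t,i)$, define
$$\zeta_i(y)=\mathbf 1\{-2\delta\le\mu\le0\}\min\big\{|\mu|,\,(-10sy-9|\mu|)_+\big\}.$$
Set $\zeta_i=0$ for labels with no version born at time $t$. If the version is expelled, then $\zeta_i(\Delta_{t,i})=|\mu|$.

For fixed $y$, only one sign $s$ and only margins $|\mu|<10|y|/9$ contribute. Thus, given $\mathcal F_{t-1}$,
$$\mathbb E\zeta_i(y)\le0.4\cdot\tfrac12(10y/9)^2=\tfrac{20}{81}y^2,\qquad\mathbb EL_i^2\le160\delta.$$
Apply Lemma 6 conditionally with $a+\lambda=1/4$, and sum over $t$. Since $\mathsf H\le\mathsf S$,
$$\mathsf A\le(\tfrac14+o(1))\mathsf S.\tag{18}$$

**Step 3: The bound on $\mathsf R$.** Fix one of the three types of entry in the last term of (14). Let $e_t$ collect the entries of that type at time $t$, divided by $\tau+2\delta$, with $e_t=0$ at inactive times. Let $\mathcal V$ be the set of versions involved. Each of them contributes once, and their margins lie in one interval $\mathcal I$, either $[-2\delta,0]$ or $(0,2\delta]$. Each uses a stack entry with $j<J_i$.

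With $\mu_{ij}=|\xi_{ij}|-\tau$, define the independent functions
$$\zeta_i(y)=\sum_{j<J_i}\mathbf 1\{\mu_{ij}\in\mathcal I\}\,(|y|-|\mu_{ij}|)_+.$$
The event $\{J_i\ge j\}$ is independent of $\xi_{ij}$, so $\mathbb E\zeta_i(y)\le0.4y^2/(1-\rho)\le0.44y^2$. A Lipschitz constant is $L_i=\#\{j<J_i:\mu_{ij}\in\mathcal I\}$. It satisfies $\mathbb EL_i\le1.6\delta/(1-\rho)$, and therefore $\mathbb EL_i^2\le(\mathbb EJ_i^4\,\mathbb EL_i)^{1/2}=o(1)$. By Lemma 6,
$$Z=\sup_{y=Py}\Big[\sum_i\zeta_i(y_i)-\tfrac12\|y\|^2\Big]\quad\text{satisfies}\quad\mathbb EZ\le o(1)d.$$

For any signs $\varepsilon_t$, the vector $y=P\sum_t\varepsilon_te_t$ satisfies
$$\|y\|^2=\Big\langle y,\sum_t\varepsilon_te_t\Big\rangle\le\sum_{(t,i)\in\mathcal V}|y_i|\le\sum_{\mathcal V}|\mu|+\sum_i\zeta_i(y_i)\le\sum_{\mathcal V}|\mu|+\tfrac12\|y\|^2+Z.$$
Averaging over uniform signs gives $\sum_t\|Pe_t\|^2\le2\sum_{\mathcal V}|\mu|+2Z$. The expectation is at most $2\mathsf A+o(1)d$ for each of the two expelled types, and at most $2\mathsf C+o(1)d$ for the captured type.

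Apply Minkowski's inequality to (14), using (16)–(18) and $0.164+0.8+\sqrt2<2.38$. This gives
$$\sqrt{\mathsf R}\le(2.38\tau+o(1))\sqrt{\mathsf S}+(\sqrt2\,\tau+o(1))\sqrt{\mathsf C}.$$
Since $2.38^2+2<8$, for small $\delta$ we have
$$\mathsf R\le8\tau^2(\mathsf S+\mathsf C)\le0.8\tau(\mathsf S+\mathsf C).\tag{19}$$

**Step 4: The bound on $\mathsf G$.** Versions born at time 1 have center 0. The center of any other version equals $g+sD_*$, computed for its predecessor. An edited version has $|\xi|\le\tau+2\delta$, and its center is fixed before $\xi$ is drawn. Hence $\mathbb E\sum_{\rm edited}g^2\le\rho\mathsf G$.

A non-exceptional version that is edited has $\mu\le0$ and is edited at birth. For exceptional versions we use $D_*^2\le2\delta|D_*|$. With (17),
$$\mathbb E\sum_{\rm edited}D_*^2\le(\rho+2\delta)\mathsf S+2\delta(\mathsf A+\mathsf C).$$
By Minkowski's inequality, $(1-\sqrt\rho)^2\mathsf G$ is at most this quantity. Since $\rho/(1-\sqrt\rho)^2<0.16$,
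$$\mathsf G\le0.16\,\mathsf S+o(1)(\mathsf S+\mathsf C).\tag{20}$$

**Step 5: The bound on $\mathsf W$.** The first two terms of (14) contribute
$$\mathbb E{\sum}'\Big[-\langle f_{t-1},N_tE_t\rangle-\langle\Delta_t,PN_tE_t\rangle+\langle N_tf_{t-1},N_t\Delta_t\rangle+\|N_t\Delta_t\|^2\Big].$$
The variables $Z_t=\langle f_{t-1},N_tE_t\rangle$ are centered, and $\sum_{t\le n}\mathbb EZ_t^2=\nu\mathsf G$. At most one inactive time has $N_t\ne0$. Thus $|\mathbb E\sum'Z_t|\le\mathbb E\max_{t\le n}|Z_t|\le\sqrt{\nu\mathsf G}$.

For the other three summands, use Cauchy–Schwarz, (16), (17) and $\mathbb E\sum'\|N_tf_{t-1}\|^2\le\rho\mathsf G$. Since $\mathsf S\ge1$, the whole contribution is at most
$$(\sqrt\nu+\rho+2\delta)\big(\sqrt{\mathsf G\mathsf S}+\mathsf S\big)\le1.35\tau\mathsf S+o(1)(\mathsf S+\mathsf C).\tag{21}$$

We evaluate the last term of (14) version by version, using (13). For an exceptional version that is edited, put $\omega=\tau+\mu-D_*\in[\tau-4\delta,\tau]$. For one that is not edited, put $\omega=0$ and omit the term containing $D_*$.

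An expelled version born at time $t$ has $\alpha=\tau+\mu-D(t)\in(\tau,\tau+2\delta]$. It contributes
$$(sg+D(t))\alpha-(sg+D_*)\omega\le(sg+\mu)(\alpha-\omega)-\omega c_v\le(\tau+2\delta)(sg-|\mu|)_+-(\tau-4\delta)c_v.$$
A captured version contributes
$$-(sg+D_*)\omega\le\tau(-sg-\mu/4)_+-\tfrac34(\tau-4\delta)c_v.$$

We bound the positive parts by summing them over all versions with the corresponding sign of $\mu$. Given the past, only one sign $s$ contributes to each, so
$$\mathbb E\big[\mathbf 1_{\mu\le0}(sg-|\mu|)_+\mid\mathcal F_{t-1}\big]\le0.2g^2,\qquad\mathbb E\big[\mathbf 1_{\mu>0}(-sg-\mu/4)_+\mid\mathcal F_{t-1}\big]\le0.8g^2.$$
The exceptional versions therefore contribute at most $(\tau+2\delta)\mathsf G-\frac34(\tau-4\delta)\mathsf C$ in expectation. Adding (21) and using (20), for small $\delta$,
$$\mathsf W\le1.51\tau\mathsf S-0.75\tau\mathsf C+o(1)(\mathsf S+\mathsf C)\le1.6\tau\mathsf S-0.7\tau\mathsf C.\tag{22}$$

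**Step 6: Conclusion.** Fix $\delta=\delta(\tau)$ so that (19) and (22) hold. Together with (15), they give
$$\mathbb E\|f_{n+1}\|^2\le\mathsf H+4\tau\mathsf S-0.6\tau\mathsf C,\qquad\mathsf S\le\frac{\mathsf H+0.08\,\mathsf C}{0.92}.$$
Substituting the second inequality into the first, and using $\tau\le1/10$,
$$\mathbb E\|f_{n+1}\|^2\le(1+4.35\tau)\mathsf H-0.25\tau\mathsf C\le\frac{1+4.35\tau}{1-0.8\tau}\,d\le(1+6\tau)d.$$
This is (12). Since $f_t=X(\hat w_t-w^*)$ on $\mathcal A$, part (b) follows.

If some time up to $n+1$ is inactive, then $\|f_{n+1}\|^2>\delta^2/h$. Markov's inequality and $n\to\infty$ give $\Pr(\mathcal A^c\mid X)\le C_\tau dh$, with $C_\tau=1.6/\delta^2$.

For a Gaussian design, the process and $\mathcal A$ depend on $X$ only through $P=UU^\top$. Eq. (5) therefore turns part (b) into the test error bound. Finally, $h_i\sim\mathrm{Beta}(d/2,(T-d)/2)$, so $\mathbb Eh_i^k=\prod_{j=0}^{k-1}\frac{d+2j}{T+2j}$. Taking $k=\lceil\ln T\rceil$ gives
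$$\mathbb Eh\le(T\,\mathbb Eh_1^k)^{1/k}\le\frac{e(d+2\ln T)}T,$$
which yields the stated bound on $\Pr(\mathcal A^c)$. ∎

## B More Related Work

The editing process and the idea of selecting edits by confidence are due to Zhu et al. (2025), who build on the regression framework of Dohmatob et al. (2024) and Gerstgrasser et al. (2024). Dey & Donoho (2024) extend the $\pi^2/6$ bound for accumulation beyond linear regression. Barzilai & Shamir (2025) study the consistency of iterative maximum likelihood on accumulated data.

Garg et al. (2025) derive limiting risks for weighted mixtures of real and synthetic labels. Wu et al. (2026) characterize collapse for models that exchange data along a fixed directed graph. Their criterion of access to a stable data source is similar in spirit to our consequence for unedited labels. Theorem 2 instead treats masks that vary arbitrarily in time and gives sharp constants. Sheen & Zhou (2026) also analyze a residual threshold. Their verifier measures residuals against the true parameter, whereas rule (3) sees only the current fit.

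Several of our tools come from other areas. Identity (7) resembles the energy identities for Gauss–Seidel and subspace correction methods (Xu & Zikatanov, 2002). The trace inequality in §A.4 compares sampling with and without replacement, in the spirit of Recht & Ré (2012), and does not rely on their conjectures. Lemma 6 combines offset symmetrization (Liang et al., 2015) with the contraction argument of Ledoux & Talagrand (1991), in the form given by Meir & Zhang (2003). Drawing the randomness in advance as stacks is a standard device, used for example by Diaconis & Fulton (1991).
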